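# The Memory Needed to Follow an Infinite-Space Clustering of a Massive-Domain Stream

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Aggarwal's CSketch algorithm clusters a categorical stream with count-min sketches, in imitation of an infinite-space algorithm that keeps exact counts. Its guarantee judges each assignment against the clusters that CSketch itself has built, so it does not bound the distance between the two clusterings. We determine how small this distance can be made under a margin condition. Fix $d\ge2$ attributes and $k\ge3$ clusters. Suppose that every cluster of the exact run holds at least a fraction $f$ of the records, where $1/f$ is an integer above $k$. Suppose also that, in every window of relative length at least $\theta$ and for all small $x$, at most a fraction $\lambda x$ of the records have margin at most $x$. Put $\Lambda=2\lambda d/f$. With $S$ bits of memory, the best worst-case number of disagreements on $N$ records is $\min\{N,(N/S)^{\max(1,\Lambda)}\}$, up to logarithmic factors and an error in the exponent that vanishes with $\theta$, for $S$ up to a small constant times $N$. CSketch attains this bound, and no randomized one-pass algorithm beats it. We also construct, for every $\epsilon>0$ and large $N$, an i.i.d. source with two attributes and three seeded clusters that defeats every algorithm with $N^{1-\epsilon}$ bits. With constant probability, such an algorithm mislabels $\Omega(N)$ records that the exact run decides by a constant margin.**

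## I. Introduction

When attributes range over millions of values, a stream clustering algorithm cannot afford a count for every value in every cluster. The CSketch algorithm of Aggarwal [1] replaces these counts by sketches, and sends each record to the cluster with the largest estimated dot product. Its benchmark, called the *Oracle*, applies the same rule with exact counts.

It is proved in [1] that, with high probability, no assignment of CSketch to a large cluster is significantly worse than the best available one. From this, and from experiments in which the two runs almost coincide, that paper argues that CSketch gives results similar to those of the Oracle. However, the theorem measures each assignment against CSketch's own clusters. After one disagreement the two algorithms hold different centroids, which can cause further disagreements.

We ask how far the guarantee can be strengthened into one about the whole clustering, by CSketch or by any other algorithm. We consider streams with balanced clusters and few small margins in each window (Definition 1). The answer depends on a single number $\Lambda$, which measures how quickly disagreements multiply. All parameters except stream length and memory are constants.

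- CSketch with tables of length $h$ disagrees with the Oracle on $O((N/h)^\alpha)$ records with high probability. This holds for every $\alpha\ge1$ with $\alpha>\Lambda$, provided that the margin condition holds in sufficiently short windows (Theorem 1).
- Every $S$-bit algorithm, for $S$ up to a small constant times $N$, makes $\Omega(\min\{N,(N/S)^\alpha\})$ expected disagreements on some such stream. This holds for $\alpha=1$ and for every $1<\alpha<\Lambda$, under the parameter restrictions (3), and even if clusters may be renamed (Theorem 2).
- Independent records do not remove the difficulty. Some i.i.d. sources require more than $N^{1-\epsilon}$ bits even if only records of constant margin are counted (Theorem 4).

For short windows, the first two results give a threshold. Keeping all but a small constant fraction of the labels takes polylogarithmic memory when $\Lambda<1$, and about $N^{1-1/\Lambda}$ bits when $\Lambda>1$. The theorems of [1] are not contradicted, but their informal consequence holds on only one side of this threshold.

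After a review of earlier work, Section II sets up the model and analyzes CSketch. Section III proves the lower bounds, and Section IV concludes.

### A. Related Work

The closest work is [1], which builds on the count-min sketch [6]. Our Lemma 1 is its super-sketch argument. The Oracle is a dot-product variant of MacQueen's sequential $k$-means [10]. Convergence of online $k$-means on i.i.d. data is studied in [7], with centers stored in full. The $k$-means cost can be approximated in very little space [5], but this does not reproduce the labels of a given procedure.

Ackerman and Dasgupta [2] prove memory lower bounds for deterministic incremental algorithms that must detect a well-separated clustering. Cohen et al. [4] compare the costs of an adaptive run of the Meyerson sketch and an independent replay. Our streams are not adaptive, and we compare labels. In [8], a margin larger than the drift of the centroids certifies that a parallel assignment agrees with the sequential one. Our Lemma 2 is an estimate of the same kind.

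Several ingredients are standard. The margin condition is an empirical form of that of Mammen and Tsybakov [11]. Lemma 3 is the one-way lower bound for the index problem [3], [9]. Compounding errors are familiar from imitation learning [13]. Power-law growth under reinforcement is familiar from urn processes [12], which have been applied to greedy stream partitioning [14]. Our contribution is the trade-off between memory and disagreement, and the two constructions that amplify one forgotten bit. We know of no earlier trade-off of this kind for a sequential clustering rule.

## II. The Tracking Model

The stream $X_1,\dots,X_N$ consists of records with $d$ attributes, over domains of size polynomial in $N$. Let $X\cdot Y$ be the number of attributes on which $X$ and $Y$ agree.

The rule of [1] is undefined for empty clusters, so we let $X_j$ seed cluster $j$ for $j\le k$. For $t>k$, let $C_j(t)$ be the set of earlier positions in cluster $j$. The *score* of $X_t$ in that cluster is

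$$D^j_t=\frac{1}{|C_j(t)|}\sum_{s\in C_j(t)}X_t\cdot X_s. \tag{1}$$

The Oracle chooses the cluster of largest score, with ties going to the lowest index. The *margin* $\mu_t$ is the difference between its two largest scores. Margins always refer to the Oracle's run.

*Definition 1:* Fix $f,b,\lambda,\theta>0$ and $B\ge0$. A stream is *regular* if the Oracle's run has the following properties.

- **(R1)** $|C_j(t)|\ge ft-1$ for all $j$ and all $t>k$.
- **(R2)** Let $k\le s<t\le N$ with $t\ge(1+\theta)s$, and let $0\le x\le b$. Then at most $\lambda x(t-s)+B$ records in positions $(s,t]$ have margin at most $x$.

The *gain* of this class of streams is $\Lambda=2\lambda d/f$.

Informally, one disagreement moves the gap between two scores by at most about $2d/(ft)$. It therefore endangers a fraction $\Lambda/t$ of the next records, which suggests that disagreements can grow like $t^\Lambda$.

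An *$S$-bit algorithm* reads the stream once, emits a label in $\{1,\dots,k\}$ for each record, and keeps $S$ bits between records. It cannot reread its output. It has unlimited time, and free access to $t$, $N$ and a random string independent of the stream.

The *distance* between two labelings is the least number of positions on which they differ, over all permutations of the labels of one of them. This distance obeys the triangle inequality, and cannot grow when we restrict to a subset of positions. Implied constants may depend on $d$, $k$, $\alpha$ and the parameters of Definition 1.

### A. Analysis of CSketch

CSketch uses $w$ independent hash functions into $h$ cells, each drawn from a pairwise independent family. Every cluster has a $w\times h$ table that counts the hashed (attribute, value) pairs of its records. To estimate the sum in (1), CSketch adds the $d$ cells of $X_t$ in each row and takes the minimum over the rows. Cluster sizes are kept exactly, and the seeds and tie rule are those of the Oracle. The memory is $O(wh\log N)$ bits. We write $\tau=h/(3d^2)$.

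*Lemma 1:* Let $w\ge\ln(N/\gamma)$. With probability at least $1-\gamma$, for all $t$ and $j$, the estimated sum exceeds the true sum over CSketch's own cluster $j$ by an integer in $[0,t/\tau)$.

*Proof:* Fix $t$ and a row. Count the collisions between a pair of $X_t$ and a different pair of an earlier record, whatever its cluster. This count bounds the excess in that row for every cluster, and it does not depend on the assignments. Its mean is at most $d^2t/h=t/(3\tau)$. By Markov's inequality, it reaches $t/\tau$ in all rows with probability at most $3^{-w}\le\gamma/N$. A union bound over $t$ completes the proof. ■

On this event the two runs agree through time $\tau$. Afterwards, they can disagree only on records of small margin.

*Lemma 2:* Assume the event of Lemma 1. Suppose that before time $t$ the runs disagree on at most $F$ records, and that every Oracle cluster has at least $m\ge2F$ records, with $m>0$. If the runs disagree on $X_t$, then $\mu_t\le2(dF+t/\tau)/m$.

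*Proof:* Let $C$ and $C'$ be the Oracle's and CSketch's versions of a cluster. The uniform distributions on them have total variation distance
$$1-\frac{|C\cap C'|}{\max(|C|,|C'|)}\le\frac Fm.$$
Dot products lie in $[0,d]$, so the two exact scores differ by at most $dF/m$. Since $|C'|\ge m/2$, sketching adds between $0$ and $2t/(\tau m)$.

If the Oracle chooses $p$ and CSketch chooses $q\ne p$, it follows that $D^p_t-dF/m\le D^q_t+dF/m+2t/(\tau m)$. Finally, $\mu_t\le D_t^p-D_t^q$. ■

*Theorem 1:* Let $\alpha\ge1$ satisfy

$$(1+\theta)^{-\alpha}+\Lambda\theta<1, \tag{2}$$

and let $w\ge\ln(N/\gamma)$. On every regular stream, with probability at least $1-\gamma$, CSketch and the Oracle disagree on $O((N/h)^\alpha)$ records.

*Proof:* Choose $\rho>\Lambda\theta$ and $K\ge1$ such that
$$(1+\theta)^{-\alpha}+\rho+(\rho+B)/K\le1,$$
and put $F(t)=K(t/\tau)^\alpha$. Assume the event of Lemma 1, and let $E(t)$ count the disagreements through time $t$.

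We may assume that $N>\tau$. We may also assume that $F(N)\le c_0N$ for a small constant $c_0$, since otherwise the trivial bound $N$ suffices. As $\alpha\ge1$, these assumptions give $\tau\ge1/c_0$, and $F(t)\le c_0t$ for all $t\le N$.

We prove $E(t)\le F(t)$ by induction. For $t\le\tau$ we have $E(t)=0$. For $t>\tau$, note that $1\le t/\tau\le F(t)/K$, and set
$$s=\left\lfloor \frac{t}{1+\theta}\right\rfloor,\qquad x=\frac{2(dF(t)+t/\tau)}{fs-1}.$$
If $c_0$ is small enough, then $s\ge k$, $2F(t)\le fs-1$ and $x\le b$. We also have $2\lambda d(t-s)/(fs-1)\le\rho$, because this ratio tends to $\Lambda\theta$ as $t$ grows.

By induction, each record in $(s,t]$ is preceded by at most $F(t)$ disagreements. By Lemma 2 and (R1), each disagreement in $(s,t]$ therefore has margin at most $x$. Now (R2) gives
$$E(t)\le F(s)+\rho\left(F(t)+\frac t\tau\right)+B\le\left[(1+\theta)^{-\alpha}+\rho+\frac{\rho+B}{K}\right]F(t)\le F(t).\qquad■$$

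Condition (2) holds with $\alpha=1$ when $\Lambda(1+\theta)<1$. It holds for any given $\alpha>\Lambda$ once $\theta$ is small, since $1-(1+\theta)^{-\alpha}=\alpha\theta+O(\theta^2)$.

## III. Lower Bounds

Each of our constructions hides many bits in a prefix of the stream. The rest of the stream selects one bit, and makes the Oracle copy it into many labels without revealing it. We use two standard facts.

*Lemma 3:* Let $\sigma_1,\dots,\sigma_n$ be uniform bits, $a$ a uniform index and $R$ a random string, all independent. Let $W$ be an $S$-bit function of $(\sigma,R)$, where $n\ge6S$. Any guess of $\sigma_a$ from $(W,R,a)$ is wrong with probability at least $1/4$.

*Proof:* Independence gives $\sum_iI(\sigma_i;W\mid R)\le S$. Hence $H(\sigma_a\mid W,R,a)\ge5/6$. This exceeds the binary entropy of $1/4$, so Fano's inequality applies. ■

*Observation 1:* Suppose that on some set of positions the Oracle's labeling is one of two candidates at distance at least $\Delta$. Guess the candidate nearer to the algorithm's output. If this guess is wrong, the output is at distance at least $\Delta/2$ from the Oracle's labeling.

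### A. Amplifying One Bit at the Full Rate

In this subsection and the next, $\lambda,\theta,B$ are arbitrary, and we assume that

$$d\ge2,\qquad k\ge3,\qquad b\le1/2,\qquad 1/f\text{ is an integer greater than }k. \tag{3}$$

Take distinct values $y_1,\dots,y_k,z,u_1,\dots,u_n$, and let $Y_j=(y_j,\dots,y_j)$. We cut the stream into *rounds* of $1/f$ records. A *default* round consists of the *anchors* $Y_1,\dots,Y_k$, followed by copies of $Y_3$. A round can be modified in two ways.

- To *tag* cluster $j\in\{1,2\}$ with $u$, replace the anchor $Y_j$ by the anchor $(u,y_j,\dots,y_j)$.
- To *probe* with $u$, replace record $k+1$ of the round by $(u,z,\dots,z)$.

For a small constant $\eta\le1/10$, define
$$\lambda'=\frac{\lambda}{1+4\eta(1+1/\theta)},\quad g=\left\lceil\frac{(1+3\eta)f}{\lambda'\eta}\right\rceil,\quad \kappa=\frac{\eta}{2g+2},\quad \Gamma=1+\frac{(2-5\eta)d}{g}.$$
As $\eta\to0$ we have $g\eta\to f/\lambda$, and so

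$$\Gamma=1+(\Lambda+o(1))\eta. \tag{4}$$

We take $\eta$ small enough that $g\ge2d$. Let $n\ge\max(1/\kappa,1/\eta^2)$ and $A_0\ge g/\eta$ be integers.

The stream is determined by $\sigma\in\{1,2\}^n$ and an index $a\le n$. Its *prefix* begins with one default round. Then, for each $i\le n$, it has $A_0$ rounds that tag cluster $\sigma_i$ with $u_i$. The prefix thus has $r_0=nA_0+1$ rounds. The *suffix* is produced by the procedure in Figure 1, which does not depend on $\sigma$.

```
Procedure Amplify(Index: a)
  r = r0;  A = A0;
  while r' = ceil((1+η)r) is at most fN do    {epoch: rounds r+1..r'}
    if A ≤ κr then                            {the epoch is active}
      q = floor((1-η)A/g);
      Emit qg rounds that tag cluster 2 with u_a;
      Emit 2qg rounds that tag cluster 1 with u_a, probing
        with u_a in the (jg)-th of them for j = 1,...,2q-1;
      Emit qg rounds that tag cluster 2 with u_a;
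      A = A + d(2q-1);
    Emit default rounds through round r';
    r = r';
  Emit default rounds, and cut the stream off at length N;
```

Fig. 1. The amplifying suffix

The variable $A$ is the lead that cluster $\sigma_a$ gets from the prefix and the earlier probes. Each active epoch sweeps an offset across almost all of $(-A,A)$. The offset never overturns the lead, and it spreads the margins evenly for both values of $\sigma_a$. This lets the stream use almost the whole allowance in (R2).

We record some bounds for an active epoch, with $A$ and $r$ denoting the values at its start. Its tagged rounds fit, because $4qg\le4\kappa r\le\eta r$. Since $A\ge g/\eta$,
$$2q-1\ge2(1-\eta)A/g-3\ge(2-5\eta)A/g.$$
Since $g\ge2d$, the value $A'$ at the end of the epoch therefore satisfies

$$\Gamma A\le A'\le2A. \tag{5}$$

At any moment of the epoch, let $P$ count all probes so far, and let $c_j$ count the tags of cluster $j$ in the suffix so far. Then $A\le A_0+dP\le2A$, so $P\le A$. A completed active epoch contributes $2qg$ tags to each of the two clusters and at least $q$ probes. Thus $c_j\le2gP+2A\le(2g+2)A$, and

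$$P\le\kappa r,\qquad c_j\le\eta r,\qquad c_jP\le\eta Ar. \tag{6}$$

*Lemma 4:* For all $\sigma$ and $a$, the Oracle sends every probe to cluster $\sigma_a$, and sends every record containing $y_j$ to cluster $j$. The stream is regular, even with $B=0$.

*Proof:* We verify the labels by induction along the stream. Let $\nu\ge2$ be the current round.

For $j\ge3$, a copy of $Y_j$ scores $d$ in cluster $j$ and zero elsewhere. For $j\in\{1,2\}$, the anchor of cluster $j$ scores at least
$$\frac{(d-1)(\nu-1)}{\nu-1+P}\ge\frac1{1+\eta}$$
in that cluster. Here we use $P\le\kappa(\nu-1)$, which follows from (6) and persists outside active epochs. The anchor's other scores are zero unless it is a tagged anchor of the suffix. In that case they are at most $(A_0+P+\max(c_1,c_2))/r\le2\kappa+\eta\le2\eta$. All these records get the claimed label, with margin above $1/2$.

Now consider probe $j$ of an active epoch. At this moment $c_1-c_2=(j-q)g$. Write $p=\sigma_a$ and $\bar p=3-p$. Put $j'=j$ if $p=1$, and $j'=2q-j$ if $p=2$. Then $c_p-c_{\bar p}=(j'-q)g$. The probe scores zero outside clusters 1 and 2, and
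$$D^p-D^{\bar p}=\frac{A_0+dP+c_p}{\nu+P}-\frac{c_{\bar p}}{\nu}=\frac{A_0+dP+(j'-q)g-c_{\bar p}P/\nu}{\nu+P}.$$
We have $A_0+dP\ge A\ge qg+\eta A$. By (6), $c_{\bar p}P/\nu\le\eta A$ and $\nu+P\le(1+3\eta)r$. Hence the probe joins cluster $p$, with margin at least

$$\frac{j'g}{(1+3\eta)r}. \tag{7}$$

This establishes the labels. Property (R1) holds because each round gives every cluster an anchor.

For (R2), only probes matter, since $b\le1/2$. Within an epoch the numbers $j'$ are distinct positive integers. By (7), the number of its probes with margin at most $x$ is at most $x(1+3\eta)r/g\le\lambda'x\,\eta r/f$. This is at most $\lambda'x$ times the number of records in the epoch.

Take a window $(s,t]$ with $t\ge(1+\theta)s$. Every epoch that meets it has at most $2\eta t$ records, and at most two such epochs are not contained in it. Since $t\le(1+1/\theta)(t-s)$, the epochs meeting the window have total length at most
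$$t-s+4\eta t\le(\lambda/\lambda')(t-s).$$
Summing over them proves (R2). ■

*Theorem 2:* Assume (3), and let $\alpha=1$ or $1<\alpha<\Lambda$. There is a constant $c>0$ with the following property. For $1\le S\le cN$ and every $S$-bit algorithm, there is a regular stream of length $N$, over $O(S)$ values, on which the expected distance from the Oracle's labeling is at least
$$c\min\{N,(N/S)^\alpha\}.$$

*Proof:* If $\alpha>1$, use (4) to choose $\eta$ so small that $\Gamma\ge(1+\eta+\eta^2)^\alpha$. Set $n=\lceil\max(6S,1/\kappa,1/\eta^2)\rceil$, and
$$A_0=\lfloor fN/(4n)\rfloor\ \text{ if }\alpha=1,\qquad A_0=\lceil g/\eta\rceil\ \text{ if }\alpha>1.$$
For small $c$, we have $A_0\ge g/\eta$ and the first epoch fits in the stream. That epoch is active, because $A_0\le r_0/n\le\kappa r_0$.

Let $r_i$ and $A_i$ be the values after epoch $i$, and let $A_*$ be the last of the $A_i$. By (5), $A_*\ge\Gamma A_0$. The total number of probes is therefore
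$$P_*=(A_*-A_0)/d=\Omega(A_*).$$
For $\alpha=1$ this is $\Omega(N/S)$. For $\alpha>1$ we claim that
$$A_i\ge\min\{A_0(r_i/r_0)^\alpha,\ \kappa r_i/2\}.$$
This holds for $i=0$. An inactive epoch has $A_i>\kappa r_{i-1}\ge\kappa r_i/2$. An active epoch multiplies $A$ by at least $\Gamma\ge(r_i/r_{i-1})^\alpha$, because $r_i/r_{i-1}\le1+\eta+\eta^2$. The claim follows by induction. The last $r_i$ is at least $fN/2$, while $r_0=O(S)$. So in both cases $P_*=\Omega(\min\{N,(N/S)^\alpha\})$.

Draw $\sigma$ and $a$ uniformly. Given $a$, the Oracle's labeling of the suffix is one of two candidates, according to $\sigma_a$. They differ on exactly the $P_*$ probes. A nontrivial permutation of the labels makes them differ on all anchors of some cluster, and there are at least $P_*$ of these. Their distance is therefore $P_*$.

The output on the suffix depends only on $a$, the random string and the memory after the prefix. By Lemma 3, the guess of Observation 1 is wrong with probability at least $1/4$. The expected distance is thus at least $P_*/8$. Some fixed pair $(\sigma,a)$ attains this bound, and its stream is regular by Lemma 4. ■

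### B. Long Windows and the Memory Threshold

Theorem 1 needs $\Lambda\theta<1$. Some restriction of this kind is unavoidable, because long windows allow the whole amplification to happen in one burst.

*Theorem 3:* Assume (3) and $\Lambda\theta\ge4(1+\theta)$. There is a constant $c>0$ such that, for $1\le S\le cN$, every $S$-bit algorithm has expected distance at least $cN$ from the Oracle on some regular stream.

*Proof:* Use the same prefix, now with $A_0=d$ and $n=\lfloor fN/(4d)\rfloor$. Write $r=nd+1$. Probe with $u_a$ in each of the next $\lfloor r/2\rfloor$ rounds, and make no other changes to the default rounds.

By induction, every record containing $y_j$ scores at least $2/3$ in cluster $j$ and zero elsewhere. Probe $j$ scores at least $dj/(2r)$ in cluster $\sigma_a$ and zero elsewhere. So (R1) holds, and for $x\le b$ at most $2rx/d$ records have margin at most $x$.

A window $(s,t]$ in (R2) that contains a probe has $t>r/f$. Hence
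$$\lambda(t-s)\ge\frac{\lambda\theta r}{f(1+\theta)}\ge\frac{2r}{d},$$
and the stream is regular. For small $c$ we have $n\ge6S$. The last two paragraphs of the proof of Theorem 2 now apply with $P_*=\lfloor r/2\rfloor=\Omega(N)$. ■

*Corollary 1:* Assume (3). For fixed $\delta>0$, let $S^*$ be the least memory that gives expected distance at most $\delta N$ on every regular stream of length $N$.

1. If $\Lambda(1+\theta)<1$, then $S^*=O(\log^2N)$.
2. Let $\Lambda>1$ and $\epsilon>0$. For all sufficiently small $\theta$, and then all sufficiently small $\delta$,
$$\Omega(N^{1-1/\Lambda-\epsilon})\le S^*\le O(N^{1-1/\Lambda+\epsilon}).$$
3. If $\Lambda\theta\ge4(1+\theta)$ and $\delta$ is sufficiently small, then $S^*=\Omega(N)$.

*Proof:* For the upper bounds, apply Theorem 1 with $\gamma=1/N$ and $h$ a large constant times $N^{1-1/\alpha}$. This uses $O(h\log^2N)$ bits. Take $\alpha=1$ in part 1, and $\alpha$ slightly above $\Lambda$ in part 2. For the lower bounds, take $\delta<c$ in Theorem 2, with $\alpha$ slightly below $\Lambda$, or in Theorem 3. ■

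For a sense of scale, take the values $d=10$, $k=10$, $f=0.05$ and $b=0.02$ from the worked example in [1]. Then $\Lambda=400\lambda$. The threshold is reached when (R2) allows one record in 20,000 to have margin at most $b$. At twice that rate, the worst-case memory already grows roughly like $\sqrt N$.

### C. Independent Records

The preceding streams are carefully ordered. We now show that amplification also occurs when the records are independent and identically distributed. We do not claim that these streams are regular. They satisfy the weaker properties (a) and (b) below.

*Theorem 4:* Let $d=2$, $k=3$ and $0<\epsilon<1$. For every sufficiently small $f>0$ and all sufficiently large $N$, there are three seeds and a distribution on records with the following property. Form a stream from the seeds and $N-3$ independent draws. For every algorithm with $S\le N^{1-\epsilon}$ bits, even one that knows the distribution, the following hold together with probability at least $10^{-3}$.

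- **(a)** After the first $o(N)$ records, every Oracle cluster always holds at least a fraction $f$ of the records.
- **(b)** For every $0\le x\le1/10$, at most $xN+o(N)$ records have margin at most $x$.
- **(c)** On the records of margin at least $1/80$, the algorithm's labeling is at distance at least $fN/20$ from the Oracle's.

*Proof:* We describe the source, define two events, follow the Oracle on these events, and apply Lemma 3.

**The source.** Let $T=\lceil N^{1-\epsilon/2}\rceil$, and let $U$ be a set of $\lceil4fT\rceil$ values. Put $p_i=2^{i-1}/(500fT)$, and let $L$ be the largest index with $p_L\le f/2$. Then $p_L>f/4$ and $\sum_{i=1}^Lp_i\le f$. For small $f$, also $L\le\log_2T$.

Take further distinct values $y_1,y_2,y_3,v_0,\dots,v_L$. The seeds are $(y_j,y_j)$. The table gives the distribution, where $u\in U$ and $J\in\{2,3\}$ are fresh uniform choices in each draw.

| Kind | Record | Probability |
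|---|---|---|
| pool | $(y_J,u)$ | $4f$ |
| trigger | $(v_0,u)$ | $1/T$ |
| link $i$, for $1\le i\le L$ | $v_{i-1}$ and $v_i$, with the even-indexed value first | $p_i$ |
| plain | $(y_1,y_1)$ | the remainder |

The links initially go to cluster 1. The first trigger will pull link 1 into a small cluster, and each link will then pull the next, which is twice as frequent.

To schedule this process, put $\beta=50000f$, $t_1=T$ and $t_{i+1}=\lceil t_i/(1-\beta)\rceil$. Take $f$ small enough that $\beta\le\epsilon/6$. For large $T$ we have $t_{i+1}\le e^{2\beta}t_i\le2t_i$. Hence $t_L\le T^{1+3\beta}=o(N)$.

**Two events.** Let $\mathcal G$ be the event that all of the following occur:

- the first trigger is preceded by between $T/2$ and $T-1$ records;
- it is the only trigger among the first $3T$ records;
- its value $u$ occurs in exactly one earlier record.

That earlier record is a pool record, and we call its value of $J$ the hidden label $\sigma$. Let $\bar\sigma$ be the other element of $\{2,3\}$.

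The first two conditions have probability $e^{-3}/2-o(1)$. Given the trigger's position, the number of earlier occurrences of $u$ is asymptotically Poisson with mean in $[1/2,1]$. It equals one with probability at least $0.3$ for large $N$. Thus $\Pr(\mathcal G)\ge0.007$.

Let $N_i(s,t)$ count the link-$i$ records in positions $(s,t]$, and let $N_0(s,t)$ count the triggers. Let $\mathcal H$ be the event that the following hold for all $T/2\le t\le N$.

- **(H1)** The first $t$ records include at least $t/2$ plain records, and between $ft$ and $3ft$ pool records for each $J$. No value of $U$ occurs in more than $ft/100$ of them.
- **(H2)** $N_0(0,t)\le p_1t/100$, and $N_i(0,t)\le2p_it$ for $1\le i\le L$.
- **(H3)** $N_i(t_i,t)\ge p_i(t-t_i)/2$ whenever $1\le i\le L$ and $t\ge t_{i+1}$.

By Chernoff and union bounds, (H1) fails with probability $o(1)$. For the other two we use the maximal Chernoff bounds for the partial sums $Z_m$ of independent Bernoulli($p$) variables:
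$$\Pr(\exists m\ge m_0:Z_m\ge2pm)\le e^{-pm_0/3},\qquad \Pr(\exists m\ge m_0:Z_m\le pm/2)\le e^{-pm_0/8}.$$
These follow from Ville's inequality for the martingales $2^{Z_m}(1+p)^{-m}$ and $2^{-Z_m}(1-p/2)^{-m}$.

The trigger probability is at most $p_1/200$ for small $f$. So (H2) fails with probability at most $e^{-p_1T/1200}+\sum_ie^{-p_iT/6}$. This tends to zero with $f$, because $p_1T=1/(500f)$. Since $p_i(t_{i+1}-t_i)\ge p_i\beta T=100\cdot2^{i-1}$, condition (H3) fails with probability below $10^{-5}$. Therefore $\Pr(\mathcal H)\ge1-10^{-4}$ for small $f$ and large $N$.

**The Oracle's run.** On $\mathcal G\cap\mathcal H$ we prove the following claims by induction along the stream:

- plain records go to cluster 1, and pool records go to cluster $J$;
- the first trigger goes to $\sigma$, and no link goes to $\bar\sigma$;
- every link-$i$ record after position $t_i$ goes to $\sigma$.

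Before the first trigger, all records in cluster $J$ begin with $y_J$. A pool record scores at least 1 in its own cluster. It scores less than 1 elsewhere, since no seed contains a value of $U$. Plain records and links score zero in clusters 2 and 3, so they go to cluster 1, by the tie rule if necessary.

Now consider the first trigger or a later record, preceded by $t\ge T/2$ records. By (H1), (H2) and induction, cluster 1 has at least $t/2$ records. Clusters 2 and 3 each have between $ft$ and $8ft$.

A plain record scores at least 1 in cluster 1 and zero elsewhere. A pool record scores at least $1/8$ in cluster $J$ and at most $1/100$ elsewhere. Both get the claimed label, with margin above $1/10$.

The first trigger scores at most $4p_1$ in cluster 1 and zero in $\bar\sigma$. In $\sigma$ it scores at least $1/(8fT)>4p_1$, so it goes there.

Link $i$ shares values only with links $i-1$, $i$ and $i+1$, where triggers count as link 0. By (H2), its score in cluster 1 is at most
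$$\frac{p_it+4p_it+4p_it}{t/2}=18p_i.$$
Its score in $\bar\sigma$ is zero if $i\ge2$ or $t\le3T$, and then the tie rule keeps it out of $\bar\sigma$. In the remaining case this score is at most $p_1/(100f)$. We bound its score in $\sigma$ in three cases.

- If $i=1$ and $t\le3T$, the first trigger alone gives at least $1/(24fT)>20p_1$.
- If $i=1$ and $t>3T$, then (H3) gives at least $2N_1(T,t)/(8ft)\ge p_1/(12f)$.
- If $i\ge2$ and $t\ge t_i$, then $t-t_{i-1}\ge\beta t$. So (H3) gives at least $N_{i-1}(t_{i-1},t)/(8ft)\ge\beta p_i/(32f)>18p_i$.

Cluster $\sigma$ wins in each case, which completes the induction. Property (a) follows from (H1).

Once $t\ge2t_L$, link $i$ scores at least $2N_i(t_i,t)/(8ft)\ge p_i/(16f)$ in $\sigma$. For small $f$, it scores at most $p_i/(100f)$ elsewhere. Its margin is therefore at least $p_i/(20f)$, which exceeds $1/80$ when $i=L$.

A record with margin at most $x\le1/10$ is thus among the first $2t_L$ records, or is a trigger, or is a link with $p_i\le20fx$. By (H2), there are at most $o(N)+80fxN$ such records. This proves (b).

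**The algorithm's run.** Let $I$ be the set of positions after $2t_L$ that hold plain, pool or link-$L$ records. Define two candidate labelings of $I$. Both give label 1 to plain records and label $J$ to pool records. One gives label 2 to link $L$, and the other gives it label 3.

On $\mathcal H$, the set $I$ contains at least $fN/10$ plain records, as many pool records for each $J$, and as many link-$L$ records. The candidates are then at distance at least $fN/10$. Guess $\sigma$ by choosing the candidate nearer to the algorithm's output.

Call a pool record before the first trigger a *singleton* if no other record before that trigger has the same value of $U$. Condition on the whole stream except for the choices $J$ of the singletons and the value $u$ of the first trigger. Suppose that the timing conditions of $\mathcal G$ hold, and that there are $n$ singletons. Their choices $J$ are independent uniform bits.

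The event $\mathcal G$ now has conditional probability $n/|U|$. Given $\mathcal G$, the trigger selects a uniform singleton, independently of these bits. The guess depends on the bits only through the memory just before the trigger. By Lemma 3, it is wrong with probability at least $1/4$ when $n\ge6S$. Moreover,
$$\Pr(\mathcal G\text{ and }n<6S)\le6S/|U|=o(1).$$

So the probability that $\mathcal G$ and $\mathcal H$ hold and the guess is wrong is at least $0.007/4-10^{-4}-o(1)\ge10^{-3}$. On this event, Observation 1 gives distance at least $fN/20$ on $I$. Every record in $I$ then has margin at least $1/80$, which proves (c). ■

On this same source, the guarantee of [1] applies with $O(\log^2N)$ bits for any fixed significance parameters. CSketch then makes no significant error with respect to its own clusters, with high probability. Yet with constant probability it departs from the Oracle on a constant fraction of the records, although the Oracle decides these by a constant margin.

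## IV. Conclusions and Summary

We have determined how far the per-assignment guarantee for CSketch extends to the whole clustering. On regular streams with short windows, and under (3), the optimal number of disagreements scales with exponent $\max(1,\Lambda)$ in $N/S$. CSketch is optimal among one-pass algorithms, up to logarithmic factors and an arbitrarily small loss in this exponent. Above gain one, following the Oracle requires polynomial memory, whatever summary is used. Suitable i.i.d. sources require more than $N^{1-\epsilon}$ bits.

Three questions remain open. When $\Lambda>1$, our exponents meet only as $\theta\to0$, and we do not know the exact exponent for each fixed window length. The lower bounds use at least three clusters. Finally, we do not know whether an i.i.d. source with constant parameters can force fully linear memory.
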